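# Choice Models and the Limits of Sum Pooling: A Sharp Threshold in the Number of Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh, Liu and Yoganarasimhan (2023) estimate demand with networks that see a product's rivals only through a sum of learned features. We determine when this sum can be much shorter than the list of characteristics it replaces. We study the random-coefficients logit with $d$ independent standard normal tastes and at most $J$ products, each with mean-square characteristic at most $\sigma^2$. Here $\sigma$ is fixed, $d$ is large, and the loss is the total absolute error in market shares. On the exponential scale there is a sharp threshold at

$$J_*=\left(\frac{1+\sqrt{1+4\sigma^2}}{2}\right)^{d/2}.$$

For large $J$ exponentially below $J_*$, continuous features need width of order $Jd$ just to beat the prediction of zero shares by a fixed margin in the worst case. The same order suffices for exact representation. For $J$ exponentially above $J_*$, we construct features of width $J^{1-c}$, for some $c>0$, that are accurate in every market. The threshold also governs expected error under the least favorable distribution of markets, when the summary of rivals is measured in bits. The upper bounds rest on an information inequality: in any assortment, a consumer's choice reveals on average at most $\log J_*$ nats about her tastes.

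**Keywords:** Choice Models, Permutation Invariance, Random-Coefficients Logit, Deep Sets, Lower Bounds

## 1 Introduction

The demand for a differentiated product depends on the characteristics of all its rivals. With $J$ products and $d$ characteristics, a flexible demand function therefore has $Jd$ arguments. Singh, Liu and Yoganarasimhan (2023), henceforth SLY, use the symmetry among rivals to write the share of product $j$ as

$$\pi_j=\rho\Big(\phi_1(x_j)+\sum_{k\ne j}\phi_2(x_k)\Big).\tag{1}$$

They draw two conclusions: the inputs of the networks do not grow with the assortment, and one set of networks serves assortments of every size.

Both conclusions depend on the *width* of (1), the dimension of the sum passed to $\rho$. SLY's representation theorem encodes an assortment in the digits of one real number, using features that need not be continuous. Their estimator uses continuous features of width 64. The multinomial logit needs only one sum over rivals. We ask how many sums are needed for SLY's other main benchmark, the random-coefficients logit with normal tastes.

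We take standard normal tastes, characteristic vectors of norm at most $\sigma\sqrt d$ with $\sigma$ fixed, and large $d$. Error is summed over products, so predicting zero for every share always has error at most one. We prove three results.

First, below the threshold $J_*$, continuous pooling saves at most a constant factor. For large $J$ exponentially smaller than $J_*$, any worst-case error bounded away from one requires width of order $Jd$. Up to constants, a worst-case error of 0.99 is as expensive as exact representation. Earlier lower bounds of this order use target functions constructed for the proof. Ours holds for a standard demand model.

Second, above the threshold, pooling saves a power of $J$. If $J$ is exponentially larger than $J_*$, width $J^{1-c}$ achieves any fixed accuracy in all markets simultaneously. For $\sigma=1$, the scale of the non-price characteristics in SLY's simulations, $J_*$ is the golden ratio raised to the power $d/2$.

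Third, the threshold persists for expected error. Some distribution of markets requires a summary of rivals with roughly $\min\{J,J_*\}$ bits, however the summary is computed. For every distribution of markets, $J_*^{1+o(1)}$ sums suffice.

The lower bound is a version of Debreu's (1960) objection to the logit, now known as the red bus/blue bus problem. A narrow pooled model must confuse some market of duplicates with a market that offers real variety. The upper bounds hold because the room for variety is limited. In any assortment, only about $J_*$ products can matter individually to typical consumers, and the rest form a fringe that can be subsampled.

These are asymptotic results about approximation, and the lower bounds apply even with unlimited data. They do not contradict SLY's experiments, which use a small $d$ and independently drawn characteristics.

## 2 Literature Review

### 2.1 Demand Models with Many Products

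The random-coefficients logit is the standard model of differentiated products (Berry, Levinsohn and Pakes, 1995). Berry, Linton and Pakes (2004) study how its simulation error affects estimation as the number of products grows. Compiani (2022) estimates demand nonparametrically, at a cost that rises quickly with $J$. SLY address this cost by sum pooling. Monardo (2026) builds a symmetric sieve whose size, at a fixed polynomial degree, does not grow with $J$. His features depend jointly on the focal product and the rival, so our lower bounds do not cover them.

### 2.2 Approximation of Set Functions

Sum pooling was developed by Zaheer et al. (2017). For $n$ scalar inputs, universal approximation requires width $n$ (Wagstaff et al., 2022). For $n$ vectors in $\mathbb R^d$, width $2nd+1$ suffices (Amir et al., 2023).

The closest earlier result is the lower bound $d(n-1)$ of Syed, Nambiar and Siegel (2026). They use the Borsuk–Ulam theorem and a specially constructed continuous target. Bhattacharyya (2026) obtains related parameter bounds for Boolean targets, including collision detection, when sums are noisy. These results do not determine the width of a given demand model. We obtain the order $nd$, with a smaller constant, for the Gaussian random-coefficients logit at every fixed error below one. We also locate the market size at which this order stops being necessary.

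### 2.3 Sketching and Random Energy Models

Liberty, Andoni and Kleiner (2026) and Chen et al. (2026) bound the space needed to answer individual softmax queries with bounded keys and queries. Our problem instead integrates over Gaussian queries, and our first two theorems allow real-valued summaries of unlimited precision.

The threshold $J_*$ is the freezing point of the random energy model (Derrida, 1981) with random spherical patterns, analyzed by Lucibello and Mézard (2024). Lemma 1 below proves the part of that picture that we need. Proposition 1 shows that no assortment has a larger information exponent. Chu and Raginsky (2025) prove related information inequalities for Gaussian soft maxima.

We also borrow several proof ideas. Comparing duplicates with distinct items goes back to lower bounds for counting distinct elements (Alon, Matias and Szegedy, 1999; Chakrabarti and Kale, 2016). Lemma 2 uses the polynomial device behind Gale's lemma (Matoušek, 2003). Our projection step is a compressed-sensing argument (Baraniuk et al., 2008). Theorem 3 adapts the indexing lower bound (Kremer, Nisan and Ron, 1999) and the truncation argument of Chatterjee and Diaconis (2018).

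## 3 Theory

### 3.1 Choice Models

A *market* is a finite list $X=(x_1,\dots,x_n)$ of characteristic vectors, with repetitions allowed. We maintain two assumptions throughout.

**Assumption 1 (Bounded Characteristics).** Products lie in $\mathbb B=\{x\in\mathbb R^d:|x|\le R\}$, where $|\cdot|$ is the Euclidean norm, $R=\sigma\sqrt d$, and $\sigma>0$ is fixed.

**Assumption 2 (Gaussian Tastes).** Tastes are $\beta\sim N(0,I_d)$. Choice probabilities $P_j$ and shares $\pi_j$ are given by

$$Z_X(\beta)=1+\sum_k e^{\beta\cdot x_k},\qquad P_j(\beta)=\frac{e^{\beta\cdot x_j}}{Z_X(\beta)},\qquad \pi_j=\mathbb E\,P_j(\beta).$$

**Definition 1 (Pooled Model).** A pooled model of width $m\ge1$ consists of a continuous map $\phi:\mathbb B\to\mathbb R^m$ and an arbitrary real-valued function $\rho$. Its predictions and error are

$$\hat\pi_j=\rho\Big(x_j,\sum_{k\ne j}\phi(x_k)\Big),\qquad \operatorname{Err}(X)=\sum_{j=1}^n|\hat\pi_j-\pi_j|.$$

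Let $m_\varepsilon(J,d)$ be the least width of a pooled model with $\operatorname{Err}(X)\le\varepsilon$ in every market of at most $J$ products.

Equivalently, $\hat\pi_j$ is a function of $x_j$ and $\Phi(X)=\sum_k\phi(x_k)$. The definition includes (1) whenever $\phi_2$ is continuous. Conversely, a pooled model takes the form (1) after adding $d$ coordinates to carry $x_j$.

Amir et al. (2023) construct a continuous $\phi$ of width $2Jd+1$ for which $\Phi$ is injective on multisets of at most $J$ points of $\mathbb R^d$. Hence

$$m_0(J,d)\le 2Jd+1.\tag{2}$$

We write the threshold as $J_*=e^{\kappa d}$, where

$$\kappa=\frac12\log\frac{1+\sqrt{1+4\sigma^2}}2 .$$

Constants, and the meaning of "sufficiently large," depend only on the parameters fixed in each statement.

### 3.2 Markets Below the Threshold

**Theorem 1.** *Fix $\sigma>0$, $0<\eta<\kappa$ and $0\le\varepsilon<1$. There is $c>0$ such that, for all sufficiently large $d$ and $J$,*

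$$m_\varepsilon(J,d)\ge c\,d\,\min\{J,\ e^{(\kappa-\eta)d}\}.$$

*In particular, $m_\varepsilon(J,d)$ is of exact order $Jd$ when also $J\le e^{(\kappa-\eta)d}$.*

Proof: See Appendix B.2. The last statement uses (2).

The theorem places no limit on the size or depth of the networks. It also rules out any width that is subexponential in $d$ and serves assortments of every size.

Exact duplicates are not essential. If $\rho$ is continuous, so is the error, and the failure persists on an open set of markets. This set includes markets with distinct rational characteristics, so restricting to a dense countable universe does not help. The bound also survives a nonzero mean taste vector: apply it in dimension $d-1$ to products orthogonal to that vector.

### 3.3 Markets Above the Threshold

The next result limits how closely any assortment can match products to tastes. We count the outside option as alternative $0$, with $x_0=0$.

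**Proposition 1.** *Fix $\sigma>0$. Consider any finite market, and allow arbitrary intercepts, so that $P_j(\beta)\propto e^{a_j+\beta\cdot x_j}$.*

*(i) The mutual information between tastes and choice satisfies*

$$\mathbb E\sum_jP_j(\beta)\log\frac{P_j(\beta)}{\pi_j}\le\kappa d .$$

*(ii) For every $\eta>0$ there is $\lambda>0$ such that, for sufficiently large $d$ and uniformly over markets and intercepts,*

$$\mathbb E\sum_jP_j(\beta)\,\mathbf 1\{P_j(\beta)>e^{(\kappa+\eta)d}\pi_j\}\le e^{-\lambda d}.$$

Proof: See Appendix B.3.

By part (ii), few consumers give appreciable probability to any single product whose share is far below $1/J_*$. This makes compression possible.

**Theorem 2.** *Fix $\sigma,\eta,\varepsilon>0$. There are $c,C>0$ such that, for all sufficiently large $d$ and all $J\ge e^{(\kappa+\eta)d}$,*

$$m_\varepsilon(J,d)\le\min\{J^{1-c},\ e^{Cd}\}.$$

*The function $\rho$ can be chosen continuous.*

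Proof: See Section 4 and Appendix B.4.

Together, Theorems 1 and 2 give the threshold. Fix $0<\varepsilon<1$ and let $J=\lceil e^{\alpha d}\rceil$. As $d\to\infty$, the compression ratio $m_\varepsilon(J,d)/(Jd)$ stays bounded away from zero if $0<\alpha<\kappa$. It tends to zero exponentially fast if $\alpha>\kappa$.

### 3.4 Random Markets

Estimators are usually trained on average error. For a finitely supported distribution of markets, one continuous feature can identify every market, so a lower bound must account for precision.

**Definition 2 (Finite Summary).** A $b$-bit model predicts $\hat\pi_j=\rho(x_j,\mathsf s(X_{-j}))$, where $\mathsf s$ is any function of the multiset of rivals that takes at most $2^b$ values.

**Theorem 3.** *Fix $\sigma>0$, $0<\eta<\kappa$ and $0<\varepsilon<1$. There are $c,C>0$ such that the following hold for sufficiently large $d$ and $J$.*

*(i) There is a distribution on markets of at most $J$ products under which every $b$-bit model with $\mathbb E\operatorname{Err}\le\varepsilon$ has*

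$$b\ge c\min\{J,\ e^{(\kappa-\eta)d}\}.$$

*(ii) Every distribution on finite markets admits a pooled model of width $\lceil e^{(\kappa+\eta)d}\rceil$ with $\mathbb E\operatorname{Err}\le\varepsilon$. If markets have at most $J$ products, it also admits a $b$-bit model with this accuracy and*

$$b\le Ce^{(\kappa+\eta)d}\log(d+\log J).$$

Proof: See Appendix B.5.

Part (i) applies to stable networks. Suppose $\|\phi\|_\infty\le1$ and $\rho$ is $\Lambda$-Lipschitz in the pooled vector for the maximum norm, with $\Lambda\ge1$. Rounding that vector to $O(m\log(\Lambda J))$ bits adds at most $(1-\varepsilon)/2$ to the error. So $m\log(\Lambda J)$ obeys the same lower bound, with a different constant.

The model in part (ii) is the usual simulator of market shares. Thus $J_*^{1+o(1)}$ taste draws give small expected total error for any number of products.

## 4 Compression Procedure

We now describe the model of width $J^{1-c}$ in Theorem 2. It must work even for markets whose products are tailored to the simulated consumers. We therefore simulate more than $J$ consumers, cap each product's influence, and then project.

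Let $K=e^{\zeta d}$, where the small constant $\zeta>0$ is fixed in Lemma 3. Put $M=\lceil JK^9\rceil$, $m_1=\lceil J/K\rceil$ and $h_X=\mathbb E\log Z_X(\beta)$.

- **Stage 0 (Draws).** Draw independent tastes $\beta_1,\dots,\beta_M$ and an $m_1\times M$ matrix $A$ with independent $N(0,1/m_1)$ entries. These stay fixed across markets.

- **Stage 1 (Capping).** For each integer *level* $0\le\ell\le d^2$, put
$$\psi_\ell(\beta,x)=\min\{1,e^{\beta\cdot x-\ell}\},\qquad y_\ell(X)=\Big(\sum_k\psi_\ell(\beta_i,x_k)\Big)_{i\le M}.$$

- **Stage 2 (Pooling).** Let $\phi(x)$ concatenate the vectors $A\,(\psi_\ell(\beta_i,x))_{i\le M}$ over all levels. Then $\Phi(X)=(Ay_\ell(X))_\ell$, and the width is $(d^2+1)m_1$.

- **Stage 3 (Prediction).** For each attained value of $\Phi$, consider the markets of at most $J$ products that have this value. Fix one of them, $Y$, with $h_Y$ within one of the supremum over these markets. Set
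$$\ell=\lceil h_Y+d^{2/3}\rceil+1,\qquad T=\{i:|\log Z_Y(\beta_i)-h_Y|\le d^{2/3}\},$$
and predict
$$\hat\pi_j=\frac1M\sum_{i\in T}\frac{\psi_\ell(\beta_i,x_j)}{e^{-\ell}Z_Y(\beta_i)}.\tag{3}$$

We make no claim that Stage 3 is computationally efficient.

## 5 Conclusion

For the Gaussian random-coefficients logit with many bounded characteristics, the benefit of sum pooling changes at an explicit market size. Exponentially below $J_*$, uniformly accurate continuous pooling saves at most a constant factor over listing every characteristic. Exponentially above $J_*$, it saves a power of $J$.

Two questions remain open. Above the threshold, our bounds place the worst-case width between $J_*^{1-o(1)}$ and $\min\{J^{1-c},e^{Cd}\}$, without determining its exponent. We also have not studied how many observed markets are needed to learn the pooled features.

# Appendices

## A Standard Results

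Besides the Hoeffding, Chernoff and Pinsker inequalities, we use the following results.

**(T1) Concentration** (Ledoux, 2001, Chapter 5). Let $\nu$ have density $e^{-V}$ on $\mathbb R^d$ with $\nabla^2V\succeq I$, and let $f$ be $L$-Lipschitz. Then $\mathbb E_\nu e^{t(f-\mathbb E_\nu f)}\le e^{t^2L^2/2}$ for all real $t$. Hence $\nu(f-\mathbb E_\nu f>u)\le e^{-u^2/(2L^2)}$ for $u>0$.

**(T2) Stam's inequality** (see Dembo, Cover and Thomas, 1991). A smooth density $p$ on $\mathbb R^d$ with finite variance and finite Fisher information $\mathcal F=\int|\nabla\log p|^2p$ has differential entropy at least $\frac d2\log(2\pi e\,d/\mathcal F)$.

**(T3) Dold's theorem** (Dold, 1983). If a nontrivial finite group acts freely and orthogonally on spheres $S^a$ and $S^b$ with $a>b$, there is no continuous equivariant map $S^a\to S^b$.

**(T4) Gaussian matrices** (Davidson and Szarek, 2001). Let $A$ have $m$ rows and independent $N(0,1/m)$ entries. On any fixed $k$-dimensional subspace, with probability at least $1-2e^{-t^2/2}$, every vector $z$ satisfies

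$$\big||Az|-|z|\big|\le\frac{\sqrt k+t}{\sqrt m}\,|z|.$$

## B Proof of Main Results

Auxiliary notation is local to each subsection. Limits are taken as $d\to\infty$.

### B.1 A Catalog of Niche Products

Both lower bounds start from a catalog in which each product sells almost entirely to its own small set of consumers.

**Lemma 1.** *Fix $\sigma>0$ and $0<\eta<\kappa$. There is $a\in(0,1)$ such that for every $\delta_0\in(0,1)$ there is $L\ge1$ with the following property. Let $d$ be sufficiently large, $p=d-\lfloor ad\rfloor$, and $L\le n\le e^{(\kappa-\eta)d}$. Then there are $z_1,\dots,z_n\in\mathbb R^p$ of norm $\sigma\sqrt p$, and sets $C_k\subset\mathbb R^p$ of standard Gaussian measure $L/n$, such that*

$$\mathbb E\sum_kw_k\mathbf 1\{\beta'\notin C_k\}+\mathbb P(W<1/\delta_0)\le\delta_0.\tag{4}$$

*Here $\beta'\sim N(0,I_p)$, $W=\sum_ke^{\beta'\cdot z_k}$ and $w_k=e^{\beta'\cdot z_k}/W$.*

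*Proof.* Let $t_0\in(0,1)$ solve $t_0/(1-t_0^2)=\sigma$. Then $y=(1-t_0^2)^{-1}$ satisfies $y^2-y=\sigma^2$, so $\kappa=-\frac12\log(1-t_0^2)$. We can therefore choose $t_*\in(0,t_0)$, $a\in(0,1)$, $\alpha>1$ and $\sigma'<\sigma$ with

$$-\frac{1-a}2\log(1-t_*^2)>\kappa-\eta,\qquad \frac{\alpha t_*}{1-t_*^2}<\sigma'.$$

Draw the $z_k$ independently and uniformly from the sphere of radius $\sigma\sqrt p$. Write $\beta'\cdot z_k=bt_k$, where $b=\sigma\sqrt p\,|\beta'|$. The cosines $t_k$ are i.i.d. and independent of $\beta'$. Their density is $f(t)=c_p(1-t^2)^{(p-3)/2}$, with $c_p\le\sqrt p$.

Put $F(t)=\int_t^1f$ and $U_k=nF(t_k)$, so that $U_k$ is uniform on $[0,n]$. The set $C_k=\{\beta':U_k\le L\}$ has Gaussian measure $L/n$ for every $z_k$.

For large $d$ we have $F(t_*)\le f(t_*)\le1/n$. Fatou's lemma gives

$$\liminf\frac{pF(t_*)}{f(t_*)}=\liminf\int_0^{p(1-t_*)}\frac{f(t_*+u/p)}{f(t_*)}\,du\ge\frac{1-t_*^2}{t_*}.$$

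Since $f$ is log-concave, the hazard rate $f/F$ is nondecreasing. Thus $\alpha f/F\le\sigma'p$ on $[-1,t_*]$ for large $d$. With probability $1-o(1)$ we have $b\ge\sigma'p$, and then $e^{bt}F(t)^\alpha$ is nondecreasing on that interval.

Take $1\le L_0\le L/4$, and define $t'\le t_*$ by $nF(t')=L_0$. With probability at least $1-e^{-L_0}$, some $t_k\ge t'$. When both events occur, $W\ge e^{bt'}$, and every $k$ with $U_k>L$ satisfies

$$w_k\le e^{b(t_k-t')}\le(L_0/U_k)^\alpha .$$

Also $F(t')\le1/4$, and $\sqrt p\,t_1$ converges in law to a standard normal. Hence $t'\ge1/(2\sqrt p)$ for large $d$, and on the same events $W\ge e^{\sigma'\sqrt p/2}\ge1/\delta_0$.

The left side of (4), averaged over catalogs, is therefore at most

$$o(1)+2e^{-L_0}+\int_L^\infty(L_0/u)^\alpha\,du .$$

Choose $L_0$, then $L$, then $d$ large enough that this is at most $\delta_0$. Some catalog then satisfies (4). ∎

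### B.2 Proof of Theorem 1

Choose $\delta>0$ with $1/\delta$ an integer and $1-16\delta>\varepsilon$. Take $L$ and $p$ from Lemma 1 with $\delta_0=\delta^4$. Choose $B\ge1$ with $Le^{-B^2/8}\le\delta^2$, and a prime $r\ge300e^{B^2}/\delta^4$. Set

$$K=r/\delta,\qquad n=\big\lfloor\min\{J,e^{(\kappa-\eta)d}\}/K\big\rfloor,\qquad D=\lfloor(d-p)/r\rfloor .$$

The numbers $L,B,r,K$ do not depend on $d$ or $J$. For large $d$ and $J$ we have $n\ge L$ and $\sigma^2p+B^2\le R^2$. Fix the catalog $z_1,\dots,z_n$ from Lemma 1.

The product $nD$ is of order $d\min\{J,e^{(\kappa-\eta)d}\}$. It therefore suffices to rule out a pooled model with worst-case error at most $\varepsilon$ and

$$m\le\frac{\delta^4nD}{rLB^2}.\tag{5}$$

We first find $r$ versions of the catalog that the model cannot distinguish.

**Lemma 2.** *Under (5), there are vectors $v_{k,i}\in\mathbb R^{d-p}$, for $k\le n$ and $i\in\mathbb Z_r$, such that:*

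*(a) $|v_{k,i}|\le B$, and $v_{k,i}\perp v_{k,i'}$ unless $i-i'\in\{0,\pm1\}$.*

*(b) For all but at most $\delta^4n/L$ indices $k$, we have $|v_{k,i}|^2\ge B^2-1$ for every $i$.*

*(c) The $r$ assortments $A_i=((z_k,v_{k,i}))_{k\le n}$ have the same value of $\Phi$.*

*Proof.* Let $q=rm$, which is at most $nD$. Identify $S^{2q-1}$ with the complex polynomials $f$ of degree less than $q$ whose coefficient vector has norm one. Fix distinct points $\zeta_{k,l}\in\mathbb C$, for $k\le n$ and $l\le D$.

Each $f$ vanishes at fewer than $q$ of these points. The $q$-th smallest of the values $|f(\zeta_{k,l})|$ is thus a positive continuous function of $f$. By compactness it is at least some $\tau>0$.

Let $(e_u)_{u\in\mathbb Z_r}$ be the standard basis of $\mathbb R^r$. For $z\in\mathbb C$ with argument $2\pi(u+t)/r$, where $u\in\mathbb Z_r$ and $0\le t\le1$, define

$$\chi(z)=\min\{1,|z|/\tau\}\,\big(\sqrt{1-t}\,e_u+\sqrt t\,e_{u+1}\big).$$

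With $\chi(0)=0$, this map is continuous. Put

$$v_k(f)=\frac{B}{\sqrt D}\big(\chi(f(\zeta_{k,l}))\big)_{l\le D},$$

padded with zeros to dimension $d-p$. Let $A(f)=((z_k,v_k(f)))_{k\le n}$, and let $\omega$ be the unit complex number with argument $2\pi/r$.

For every $f$, the vectors $v_{k,i}=v_k(\omega^if)$ satisfy (a), because multiplication by $\omega$ shifts the support of $\chi$ by one place. They also satisfy (b). Indeed, fewer than $q$ values $f(\zeta_{k,l})$ have modulus below $\tau$, and an index $k$ can fail only if it holds more than $D/B^2$ of them. So at most $qB^2/D\le\delta^4n/L$ indices fail.

Suppose no $f$ gives (c). Subtract the average of the vectors $\Phi(A(\omega^if))$, $i\in\mathbb Z_r$, from each of them, and normalize the resulting tuple. This maps $S^{2rm-1}$ continuously to the unit sphere of

$$\Big\{(y_i)\in(\mathbb R^m)^r:\sum_iy_i=0\Big\},$$

a sphere of dimension $(r-1)m-1$. The map carries multiplication by $\omega$ to a cyclic shift. Both actions are free, the second because $r$ is prime. This contradicts (T3). ∎

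**Predicted shares.** Every market made of $K$ blocks chosen from $A_0,\dots,A_{r-1}$ has $Kn\le J$ products and the same value of $\Phi$. The total share predicted for one copy of $A_i$ is therefore the same number $g_i$ in all such markets. In the market of $K$ copies of $A_i$, the error and the true total share are each at most one. Hence $Kg_i\le2$.

Let $X^*$ consist of one copy of each $A_i$, which we call the *varied part*, and $K-r$ further copies of $A_0$. The predicted share of the varied part is at most $2r/K=2\delta$.

**True shares.** Write $\beta=(\beta',\beta'')\in\mathbb R^p\times\mathbb R^{d-p}$, and put

$$\xi_{k,i}=e^{\beta''\cdot v_{k,i}-B^2/2},\qquad Y_i=\sum_kw_k\xi_{k,i},\qquad \bar Y=\frac1r\sum_iY_i .$$

Block $A_i$ contributes $We^{B^2/2}Y_i$ to $Z_{X^*}$. A consumer therefore chooses outside the varied part with probability at most

$$\frac{KY_0+1/W}{r\bar Y}.\tag{6}$$

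We show that $Y_0$ is usually small while $\bar Y$ is not.

The $\xi_{k,i}$ are independent of $\beta'$, with $\mathbb E\xi_{k,i}\le1$ and $\mathbb E\sqrt{\xi_{k,i}}\le e^{-B^2/8}$. Split $Y_0$ according to whether $\beta'\in C_k$. Subadditivity and concavity of the square root, together with (4), give

$$\mathbb E\sqrt{Y_0}\le\delta^2+\sum_k\mathbb P(\beta'\in C_k)\,e^{-B^2/8}\le2\delta^2 .$$

Thus $\mathbb P(Y_0>\delta^2)\le2\delta$.

Next let $\bar\xi_k=r^{-1}\sum_i\xi_{k,i}$. If $k$ is not exceptional in (b), then $\mathbb E\bar\xi_k\ge e^{-1/2}>0.6$. Each $\xi_{k,i}$ has variance at most $e^{B^2}$, so (a) gives $\operatorname{Var}\bar\xi_k\le3e^{B^2}/r$. By Chebyshev's inequality, $\mathbb P(\bar\xi_k<1/2)\le\delta^4$.

By (4), the exceptional indices have expected total weight at most $\delta^4+(\delta^4n/L)(L/n)=2\delta^4$. Hence

$$\mathbb E\sum_kw_k\mathbf 1\{\bar\xi_k<1/2\}\le3\delta^4 .$$

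If the sum inside this expectation is at most $1/2$, then $\bar Y\ge1/4$. Markov's inequality gives $\mathbb P(\bar Y<1/4)\le6\delta^4$.

Finally, $\mathbb P(W<1)\le\delta^4$. So, outside an event of probability at most $9\delta$, the ratio (6) is at most $4\delta+4/r\le5\delta$. The varied part has true share at least $1-14\delta$. Therefore $\operatorname{Err}(X^*)\ge1-16\delta>\varepsilon$, a contradiction. ∎

### B.3 Proof of Proposition 1

Let $\gamma=N(0,I_d)$, and put

$$H(\beta)=\log\sum_je^{a_j+\beta\cdot x_j},\qquad \iota_j=\log(P_j/\pi_j).$$

The tastes of consumers who choose $j$ have law $\nu_j=e^{\iota_j}\gamma$. Since $\iota_j$ is concave, (T1) applies to $\nu_j$. Moreover, $\iota_j$ is $2R$-Lipschitz. Write $D_j=\mathbb E_{\nu_j}\iota_j=\mathrm{KL}(\nu_j\|\gamma)$, so that the mutual information is $I=\sum_j\pi_jD_j$.

**Part (i).** Integration by parts shows that $\nu_j$ has Fisher information $d+\mathbb E_{\nu_j}\Delta H$. Also, $I$ equals the entropy of $\gamma$ minus the $\pi$-weighted average entropy of the $\nu_j$. By (T2), Jensen's inequality and $\sum_j\pi_j\nu_j=\gamma$,

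$$I\le\frac d2\log(1+\tau),\qquad \tau=\frac1d\,\mathbb E_\gamma\Delta H\ge0.$$

Direct differentiation gives $\Delta H+|\nabla H|^2=\sum_jP_j|x_j|^2\le\sigma^2d$. Gaussian integration by parts and the Cauchy–Schwarz inequality now yield

$$\tau d=\mathbb E[\beta\cdot\nabla H]\le\sqrt{d\,\mathbb E|\nabla H|^2}\le d\sqrt{\sigma^2-\tau}.$$

So $\tau^2+\tau\le\sigma^2$, which is equivalent to $1+\tau\le e^{2\kappa}$.

**Part (ii).** Let $S=\{j:D_j>(\kappa+\eta/2)d\}$. We show that $S$ has exponentially small total share. Otherwise, raising its intercepts would produce a market that violates (i).

We may assume $S$ is nonempty. Its complement is nonempty by (i). The function

$$G=\log\frac{\sum_{j\in S}P_j}{\sum_{j\notin S}P_j}$$

is $2R$-Lipschitz. Put

$$w=\frac{\eta^2d}{128\sigma^2},\qquad\theta=e^{-w/4}+e^{-w^2/(128R^2)}.$$

If $\mathbb EG\le-w/2$, then (T1) gives

$$\sum_{j\in S}\pi_j\le e^{-w/4}+\mathbb P(G>-w/4)\le\theta.$$

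Suppose instead that $\mathbb EG>-w/2$. Add $w$ to every intercept in $S$, and mark the new quantities with primes. Now $\mathbb EG'>w/2$, so the same argument gives $\sum_{j\in S}\pi_j'\ge1-\theta$.

For $j\in S$ we have $1\le P_j'/P_j\le e^w$, and hence $d\nu_j'/d\nu_j\le e^w$. For every $t>0$, Jensen's inequality and (T1) give

$$\mathbb E_{\nu_j'}(D_j-\iota_j)\le\frac1t\log\big(e^w\,\mathbb E_{\nu_j}e^{t(D_j-\iota_j)}\big)\le\frac wt+2R^2t .$$

The minimum of the right side is $2R\sqrt{2w}=\eta d/4$. Therefore

$$D_j'=\mathbb E_{\nu_j'}\iota_j+\mathrm{KL}(\nu_j'\|\nu_j)\ge(\kappa+\eta/4)d\qquad(j\in S).$$

It follows that $I'\ge(1-\theta)(\kappa+\eta/4)d$, which contradicts (i) for large $d$.

So $S$ has share at most $\theta$. For $j\notin S$, (T1) gives $\nu_j(\iota_j>(\kappa+\eta)d)\le e^{-\eta^2d/(32\sigma^2)}$. The expression in (ii) is thus at most $\theta+e^{-\eta^2d/(32\sigma^2)}$, which is exponentially small in $d$. ∎

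### B.4 Proof of Theorem 2

**Step 0: The bound $e^{Cd}$.** Let $\phi$ list all monomials of degree at most $D=\lceil C_1d\rceil$. Then $\Phi(X)$ determines $\tilde Z(\beta)=1+\sum_kT_D(\beta\cdot x_k)$, where $T_D$ is the degree-$D$ Taylor polynomial of the exponential. For a suitable $C_1=C_1(\sigma)$ and all $|t|\le2\sigma d$,

$$|e^{-t}T_D(t)-1|\le \frac{e^{|t|}|t|^{D+1}}{(D+1)!}\le e^{-d}.$$

The prediction $\mathbb E[\mathbf 1\{|\beta|\le2\sqrt d\}\,e^{\beta\cdot x_j}/\tilde Z(\beta)]$ therefore has total error at most $2e^{-d}+\mathbb P(|\beta|>2\sqrt d)=o(1)$. The width is $\binom{D+d}d\le e^{Cd}$ for some $C=C(\sigma)$.

If $J\ge e^{2Cd}$, this width is at most $J^{1/2}$. From now on assume

$$e^{(\kappa+\eta)d}\le J\le e^{2Cd},$$

and use the model of Section 4. Its width is at most $JK^{-1/2}\le J^{1-\zeta/(4C)}$ for large $d$. All markets below have at most $J$ products. Note that $\log M=O(d)$ and $0\le h_X\le\log(1+Je^{R^2/2})=O(d)$. In particular, the level chosen in Stage 3 is at most $d^2$.

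**Step 1: Leading products and the fringe.** For a level $\ell$ and a list $F$ of products, put

$$V_F(\beta)=\sum_{x\in F}\psi_\ell(\beta,x)^2.$$

Call $F$ a *fringe* at level $\ell$ if $\mathbb P(V_F(\beta)>K^{-16})\le K^{-16}$. Every sublist of a fringe is a fringe.

**Lemma 3.** *There is $\zeta=\zeta(\sigma,\eta)\in(0,\eta/4]$ such that the following holds for large $d$. Every market with $h_X\le\ell+1$ splits into a list $S$ of at most $J/K^2$ products and a fringe $F$ at level $\ell$.*

*Proof.* Let $S$ contain the products with $\pi_k\ge e^{-(\kappa+\eta/2)d}$, and let $F$ contain the rest. Then $|S|\le Je^{-\eta d/2}\le J/K^2$ whenever $\zeta\le\eta/4$.

Take $\lambda$ from Proposition 1(ii) with $\eta/4$ in place of $\eta$, and put $u=\min\{\lambda/2,\eta/4\}$. If $k\in F$ and $P_k>e^{-ud}$, then $P_k>e^{(\kappa+\eta/4)d}\pi_k$. Hence

$$\mathbb P\big(\max_{k\in F}P_k>e^{-ud}\big)\le e^{(u-\lambda)d}\le e^{-ud}.$$

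Since $\log Z_X$ is $R$-Lipschitz, (T1) gives $\mathbb P(\log Z_X>h_X+ud/4)\le e^{-u^2d/(32\sigma^2)}$. Outside these two events,

$$V_F\le e^{-2\ell}Z_X^2\max_{k\in F}P_k\le e^{2-ud/2}.$$

Any $\zeta>0$ with $16\zeta<\min\{u/2,\ u^2/(32\sigma^2)\}$ works. ∎

**Step 2: Choosing the consumers.** Fix an $e^{-d^2}$-net of $\mathbb B$ with at most $(3Re^{d^2})^d$ points, and call it the *grid*. For large $d$, there are at most $e^{2qd^3}$ lists of at most $q$ grid points. We claim that, with probability tending to one, the draws $\beta_i$ have three properties.

- **(E1)** $|\beta_i|\le d$ for all $i$.
- **(E2)** For every level, every integer $1\le q\le J$, and every fringe $F$ of at most $q$ grid points,
$$\#\{i:V_F(\beta_i)>K^{-16}\}\le2MK^{-16}+qd^4 .$$
- **(E3)** Uniformly over markets,
$$\sum_j\Big|\frac1M\sum_iP_j(\beta_i)-\pi_j\Big|=o(1),\qquad\frac1M\#\{i:|\log Z_X(\beta_i)-h_X|>d^{2/3}\}=o(1).$$

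Property (E1) follows from (T1) and $\log M=O(d)$.

For (E2), a binomial variable $N$ with mean at most $\mu$ has $\mathbb Ee^N\le e^{2\mu}$. So each fringe fails with probability at most $e^{-qd^4}$, and a union bound applies.

For (E3), first consider grid markets. By Hoeffding's inequality, the simulated share of a fixed subset of products deviates from its true share by more than $1/K$ with probability at most $2e^{-2M/K^2}$. There are at most $2^Je^{2Jd^3}$ pairs of a market and a subset, and $M/K^2\ge JK^7$. This proves the first assertion on the grid. The same argument controls the frequency of the event $|\log Z_X-h_X|>d^{2/3}-1$, whose probability is $o(1)$ by (T1).

Rounding a market to the grid changes $\log Z_X(\beta)$ by at most $|\beta|e^{-d^2}$. It changes the vector $(P_j(\beta))_j$ by at most twice that amount in $\ell_1$. With (E1), this extends (E3) to all markets. Fix draws satisfying (E1)–(E3).

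**Step 3: Decomposing the capped sums.** Put $s=\lceil d^5J/K^2\rceil$ and $s'=d^5J$.

**Lemma 4.** *For each level $\ell$ there is a set $U_\ell\subset\mathbb R^M$ with $|U_\ell|\le e^s$ and the following property. Whenever $h_X\le\ell$, we can write $y_\ell(X)=u+v_1+v_2+v_3$, where $u\in U_\ell$ and:*

- *$v_1$ has at most $s$ nonzero entries;*
- *$v_2$ has at most $s'$ nonzero entries, and $\|v_2\|_\infty\le d^2K^3$;*
- *$\|v_3\|_\infty\le2dK^{-6}$.*

*Proof.* Round $X$ to the grid. This changes $h_X$ by less than one. It changes each entry of $y_\ell(X)$ by at most $Jde^{-d^2}\le dK^{-6}$, and we put this change in $v_3$.

Split the rounded market into $S$ and $F$ by Lemma 3. Form a sublist $Q$ of $F$ by keeping each product independently with probability $K^{-2}$. With probability at least $1/2$, we have $|Q|\le2J/K^2$.

For each $i$, Hoeffding's inequality shows that the residual

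$$\Delta_i=\sum_{x\in F}\psi_\ell(\beta_i,x)-K^2\sum_{x\in Q}\psi_\ell(\beta_i,x)$$

satisfies $|\Delta_i|\le dK^2\sqrt{V_F(\beta_i)}$, except with probability $2e^{-2d^2}$. If $V_F(\beta_i)>d^2K^2$, Chernoff's inequality gives $V_Q(\beta_i)\ge1$, except with probability $e^{-d^2/8}$. Since $\log M=O(d)$, some $Q$ has all of these properties for all $i$.

Put

$$u_i=\sum_{x\in S}\psi_\ell(\beta_i,x)+K^2\sum_{x\in Q}\psi_\ell(\beta_i,x).$$

Let $U_\ell$ contain all vectors of this form from grid lists with $|S|\le J/K^2$ and $|Q|\le2J/K^2$. Then $|U_\ell|\le e^{6d^3J/K^2}\le e^s$. Assign each residual $\Delta_i$ as follows.

- If $V_F(\beta_i)>d^2K^2$, assign it to $v_1$. Here $V_Q(\beta_i)\ge1$. By (E2) for the fringe $Q$, there are at most $2MK^{-16}+2d^4J/K^2\le s$ such indices.
- If $K^{-16}<V_F(\beta_i)\le d^2K^2$, assign it to $v_2$. Here $|\Delta_i|\le d^2K^3$. By (E2) for $F$, there are at most $s'$ such indices.
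- Otherwise $|\Delta_i|\le dK^{-6}$, and we add it to $v_3$. ∎

**Step 4: Choosing the projection.** With probability tending to one, $A$ has three properties.

- **(A1)** $|Az|\ge|z|/2$ whenever $z=u-u'+v$, where $u,u'\in U_\ell$ for some $\ell$ and $v$ has at most $2s$ nonzero entries.
- **(A2)** $|Az|\le d^4\sqrt K\,|z|$ whenever $z$ has at most $2s'$ nonzero entries.
- **(A3)** $|Az|\le3K^5|z|$ for all $z$.

Each follows from (T4). The vectors in (A1) lie in $e^{O(sd)}$ subspaces of dimension at most $2s+1$, and $sd=o(m_1)$, so we take $t=\sqrt{m_1}/4$. For (A2) there are $e^{O(s'd)}$ supports. We take $t$ to be a large constant times $\sqrt{s'd}$ and use $s'd/m_1\le d^6K$. For (A3) we take $k=M$ and $t=\sqrt M$. Fix such a matrix.

Suppose $\Phi(X)=\Phi(Y)$ and $h_X,h_Y\le\ell$. Subtract the two decompositions from Lemma 4 to write

$$y_\ell(X)-y_\ell(Y)=z_1+z_2+z_3.$$

Here $z_1$ is as in (A1), $z_2$ is as in (A2), and, since $M\ge JK^9$,

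$$|z_2|\le2d^{9/2}K^{-3/2}\sqrt M,\qquad|z_3|\le4dK^{-6}\sqrt M .$$

Because $Az_1=-Az_2-Az_3$, properties (A1)–(A3) give $|z_1|\le(4d^{17/2}+24d)K^{-1}\sqrt M$. For large $d$, therefore,

$$|y_\ell(X)-y_\ell(Y)|\le d^9K^{-1}\sqrt M.\tag{7}$$

**Step 5: The prediction error.** Given $X$, take $Y$, $\ell$ and $T$ from Stage 3. Then $h_X,h_Y\le\ell$, so (7) holds.

For $i\in T$, let $y_i$ and $y_i'$ be the $i$-th entries of $y_\ell(X)$ and $y_\ell(Y)$, and put $b_i=e^{-\ell}Z_Y(\beta_i)$. By the choice of $\ell$ and $T$,

$$e^{-2d^{2/3}-2}\le b_i\le1/e.$$

In particular no cap binds in $Y$, so $b_i=e^{-\ell}+y_i'$. We claim that

$$\sum_j\Big|\frac{\psi_\ell(\beta_i,x_j)}{b_i}-P_j(\beta_i)\Big|\le\frac{4|y_i-y_i'|}{b_i}.\tag{8}$$

If $y_i<1$, no cap binds in $X$ either. The left side then equals $y_i\,|b_i^{-1}-(e^{-\ell}+y_i)^{-1}|$, which is at most $|y_i-y_i'|/b_i$. If $y_i\ge1$, the left side is at most $y_i/b_i+1\le2y_i/b_i$, while $|y_i-y_i'|\ge y_i/2$. This proves (8).

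By (E3), simulation error and the omitted indices $i\notin T$ contribute $o(1)$ to the error of (3). Summing (8) and using the Cauchy–Schwarz inequality with (7), we obtain

$$\operatorname{Err}(X)\le o(1)+4e^{2d^{2/3}+2}\,d^9e^{-\zeta d}=o(1)$$

uniformly in $X$. For large $d$ this is strictly less than $\varepsilon$.

**Step 6: Continuity of $\rho$.** In both constructions, each attained value $v$ of $\Phi$ comes with a continuous rule $x\mapsto\rho_v(x)$. This rule has error below $\varepsilon$ on every market with $\Phi(X)=v$.

The markets of at most $J$ products on which $\rho_v$ has error at least $\varepsilon$ form a compact set. Its image under $\Phi$ is closed and misses $v$, so $\rho_v$ remains valid on a neighborhood of $v$. Finitely many such neighborhoods cover the compact range of $\Phi$. Combine their rules by a partition of unity. The result is continuous, and its error is below $\varepsilon$ because the loss is convex in the predictions. ∎

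### B.5 Proof of Theorem 3

**Part (i).** Choose $\delta>0$ with $1-11\delta>\varepsilon$, and take $L$ from Lemma 1 with $\delta_0=\delta^2$. Put

$$\theta=\delta/L,\qquad H=\lceil2/(\theta\delta)\rceil,\qquad n=\big\lfloor\min\{J,e^{(\kappa-\eta)d}\}/H\big\rfloor .$$

Pad the catalog $z_1,\dots,z_n$ with zeros to dimension $d$. The random market $X$ contains $N_k$ copies of $z_k$, where the $N_k$ are independent. Each $N_k$ equals $1$ with probability $1-\theta$, and takes each of the values $0,2,3,\dots,H$ with probability $\theta/H$. Its mean $\mu$ lies in $[1/\delta,2/\delta]$. (An empty market has error zero.)

Call $k$ a *singleton* if $N_k=1$. We show that singletons receive nearly all demand, but that a short summary cannot recognize them.

*True shares.* For a singleton, put

$$\pi_k^\circ=\mathbb E_\beta\big[P_k\mathbf 1\{\beta'\in C_k\}\big]\le\min\{\pi_k,L/n\}.$$

The probability that $\beta'$ lies in $C_k$ for some non-singleton $k$ is at most $\theta L=\delta$. The event $\sum_kN_kw_k<1/2$ requires the absent products to have total weight above $1/2$, so it has probability at most $2\theta/H\le\delta$.

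Off the latter event, a consumer chooses a copy of some $z_k$ with $\beta'\notin C_k$ with probability at most $2\sum_kN_kw_k\mathbf 1\{\beta'\notin C_k\}$. By (4), this has mean at most $2\mu\delta^2\le4\delta$. She chooses the outside option with probability at most $\min\{1,2/W\}$, which has mean at most $3\delta^2\le2\delta$. Hence

$$\mathbb E\sum_{k:N_k=1}\pi_k^\circ\ge1-8\delta.\tag{9}$$

*Predicted shares.* Suppose a $b$-bit model has $\mathbb E\operatorname{Err}\le\varepsilon$. Replacing $\rho$ by its positive part, we may assume $\rho\ge0$.

Let $Q$ be the law of $\mathsf s(X)$, and let $Q_{k,t}$ be its law given $N_k=t$. Let $\underline Q_k=\min_tQ_{k,t}$ be the pointwise minimum, and write its total mass as $1-\Delta_k$. Then $\Delta_k\le\sum_t\mathrm{TV}(Q_{k,t},Q)$.

Independence of the $N_k$ gives $\sum_kI(\mathsf s(X);N_k)\le b\log2$. Every value of $N_k$ has probability at least $\theta/H$. The Pinsker and Cauchy–Schwarz inequalities therefore give

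$$\frac1n\sum_k\Delta_k\le(H+1)\sqrt{\frac{Hb}{\theta n}}\le\theta,$$

provided $b\le c_1n$, where $c_1=\theta^3/(H(H+1)^2)$. Assume this bound on $b$.

Given $N_k=t\ge1$, the rivals of a copy of $z_k$ are distributed as $X$ given $N_k=t-1$. Their summary thus has law $Q_{k,t-1}\ge\underline Q_k$. With $G=\sum_k\int\rho(z_k,\cdot)\,d\underline Q_k$, it follows that

$$\mu G\le\mathbb E\sum_j\hat\pi_j\le1+\varepsilon\le2,$$

so $G\le2\delta$. Consequently,

$$\mathbb E\sum_{k:N_k=1}\min\{\hat\pi_k,L/n\}\le G+\frac Ln\sum_k\Delta_k\le3\delta.\tag{10}$$

Every singleton satisfies $|\hat\pi_k-\pi_k|\ge\pi_k^\circ-\min\{\hat\pi_k,L/n\}$. Subtracting (10) from (9) gives $\mathbb E\operatorname{Err}\ge1-11\delta>\varepsilon$, a contradiction. Thus $b>c_1n$, which proves (i).

**Part (ii).** Draw $m=\lceil e^{(\kappa+\eta)d}\rceil$ independent tastes, and let $\phi(x)=(e^{\beta_i\cdot x})_{i\le m}$. The prediction $\hat\pi_j=m^{-1}\sum_iP_j(\beta_i)$ defines a pooled model of width $m$.

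Fix a market and put $t=e^{(\kappa+\eta/2)d}$. The truncated variable $P_j\mathbf 1\{P_j\le t\pi_j\}$ has second moment at most $t\pi_j^2$. By Proposition 1(ii), the discarded parts have total mean at most $e^{-\lambda d}$. Taking expectations over the draws,

$$\mathbb E\operatorname{Err}(X)\le\sum_j\pi_j\sqrt{t/m}+2e^{-\lambda d}\le e^{-\eta d/4}+2e^{-\lambda d}.$$

Now average over the distribution of markets. For large $d$, Markov's inequality and (T1) give fixed draws with expected error at most $\varepsilon/2$ and $|\beta_i|\le d$ for all $i$.

If markets have at most $J$ products, each number $\log(1+\sum_{k\ne j}e^{\beta_i\cdot x_k})$ lies in $[0,\log J+Rd]$. Round it to the nearest multiple of $\varepsilon/4$. This takes $O(\log(d+\log J))$ bits per coordinate and changes every prediction by a factor within $e^{\pm\varepsilon/8}$. The total error rises by at most $\varepsilon/2$. ∎
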